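# Observation-driven scheduling of correlated Gaussian sources: the optimal cost up to a universal constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler observes a zero-mean Gaussian vector and reveals $k$ of its $n$ components, with their indices, to a remote estimator over a noiseless link. We determine the globally optimal one-shot mean-squared error up to a universal constant factor, for every covariance matrix, every $n$ and $k$, and every norm. For each subset of sensors, take the probability that the ordinary conditional mean estimate has error at most $r$. Let $r_\star$ be the radius at which these probabilities sum to $2/3$. The optimal cost lies between $r_\star^2/3$ and $99r_\star^2$, and the upper bound is met by adding a constant offset to each estimate. If the variances are positive, piecewise linear estimators are also optimal up to a universal factor. If, in addition, all the conditional errors have large effective dimension, the two constants tend to $1$ and $e$, and both are sharp. For the Euclidean norm, decorrelating the source is the worst orthogonal pre-processing, up to a universal factor. For $k\le n/2$, decorrelation followed by max-scheduling has a worst-case loss of exact order $\binom nk^2$.

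## I. Introduction

A node that collects more measurements than its link can carry must discard some of them. Classical sensor selection makes this choice from the statistics of the source [5]. If the choice depends on the measured values instead, the identities of the transmitted sensors carry information about the discarded ones. The design then becomes a nonconvex team problem with signaling.

Vasconcelos and Mitra [1] introduced this problem under the name *observation-driven scheduling*. They found person-by-person optimal policies for two Gaussian sensors, and extended them to $n$ sensors by means of a decorrelating transformation. They left open the globally optimal cost and asked for a performance guarantee for the design based on decorrelation. Later work gave data-driven design procedures [2], and numerical evidence that nonlinear estimators improve on linear ones already for two sensors [3]. Global optimality was obtained in [4] for independent sources and a different architecture, in which each source has its own estimator. Source-dependent sampling followed by block coding was studied in [6]. To our knowledge, no published result gives the order of the optimal cost in the model of [1] for a general covariance matrix.

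For Witsenhausen's counterexample [7], the standard example of a team with signaling, progress came from approximation. Linear policies can be arbitrarily bad [8], while lattice-based and linear policies together come within a constant factor of the optimum for all parameters [9]. We obtain a uniform guarantee of this kind for observation-driven scheduling. Here, in contrast, piecewise linear estimators suffice.

Our policies use random codebooks, as in Gaussian quantization, whose connection with small ball probabilities was developed in [10], [11]. Dereich and Lifshits [11, Thm. 2.1] bound the probability of a randomly centered ball, on the logarithmic scale, by the *square* of the probability of a centered ball of half the radius. That loss is too large for a sum over many different Gaussian laws. We prove a non-asymptotic inequality with no loss in the exponent. It is in the spirit of the negative-moment inequalities for even functions of Nakamura and Tsuji [12], and like theirs it is proved by monotonicity along a heat flow.

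### A. Contributions and Organization

- We determine the globally optimal cost within a factor of $297$, for every Gaussian source and every seminorm (Theorem 2). For the probability of a small error, a union bound is shown to be tight up to a dilation of the radius, whose best limiting value is $\sqrt e$ (Theorem 1).
- For sensors with positive variances, piecewise linear estimators are within a universal factor of the best measurable policy (Theorem 3). When the effective dimension is large, we find the sharp constants in our characterization (Theorem 4).
- For the Euclidean norm, decorrelation is the worst orthogonal pre-processing up to a universal factor. For $k\le n/2$, we find the exact order of the worst-case loss of the separated design of [1] (Theorem 5).

Section II formulates the problem. Section III states the two main theorems, and Section IV proves them. Sections V, VI and VII treat piecewise linear estimators, large effective dimension and decorrelation. Section VIII concludes.

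### B. Notation

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is an arbitrary seminorm on $\mathbb R^n$. The standard Gaussian measure and its density are $\gamma$ and $\phi$. The letter $G$, with or without a subscript, denotes a standard Gaussian variable or vector, and those with distinct subscripts are independent. Subvectors and submatrices are written $x_S$ and $\mathbf A_{ST}$. A constant is *universal* if it does not depend on any data of the problem.

## II. Problem formulation

Sensor $i$ observes $X_i$, where $X\sim\mathcal N(\mathbf 0,\mathbf\Sigma)$ and $\mathbf\Sigma$ is an $n\times n$ positive semidefinite matrix. Let $\mathbb S$ be a nonempty family of subsets of $\{1,\dots,n\}$, and let $N=|\mathbb S|$. The main case is the family of all subsets of size $k$. The model of [1] has $k=1$.

A scheduling policy is a measurable map $\mathcal U:\mathbb R^n\to\mathbb S$. With $U=\mathcal U(X)$, the estimator receives $(U,X_U)$. It outputs $\hat X=\mathcal E(U,X_U)$, where $\mathcal E$ is a measurable estimation policy.

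**Problem 1.** Given $\mathbf\Sigma$, $\mathbb S$ and $\|\cdot\|$, minimize
$$\mathcal J(\mathcal U,\mathcal E)=\mathbf E\big[\|X-\hat X\|^2\big].$$

*Remark 1.* Seminorms cover state estimation from noisy sensors. Let $\Theta$ be jointly Gaussian with $X$, with $\mathbf E[\Theta\mid X]=\mathbf HX$. The mean-squared error in estimating $\Theta$ is the constant $\mathbf E|\Theta-\mathbf HX|^2$ plus the cost of Problem 1 for $\|x\|=|\mathbf Hx|$.

For a fixed $\mathcal E$, the best scheduler is the nearest neighbor rule [1, Lemma 3], whose error is
$$Z=\min_{S\in\mathbb S}\|X-\mathcal E(S,X_S)\|.$$
Every estimator constructed below is paired with this scheduler.

### A. Notions of optimality

The *globally optimal cost* $\mathcal J^\star$ is the infimum of $\mathcal J$ over all pairs of policies. An estimator is *piecewise linear* if $\mathcal E(S,\cdot)$ is a linear map for each $S$. We write $\mathcal J^{\rm lin}$ for the infimum over pairs with such estimators, and $\mathcal J^{\rm open}$ for the infimum over pairs with a constant scheduler.

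## III. Main results

**Definition 1 (Coverage function).** For $S\in\mathbb S$, let $W_S=X-\mathbf E[X\mid X_S]$. This Gaussian vector is independent of $X_S$. Denote its covariance by $\mathbf C_S$, and define
$$p_S(r)=\mathbf P(\|W_S\|\le r),\qquad \mathcal M(r)=\sum_{S\in\mathbb S}p_S(r).$$

If $\|W_S\|=0$ almost surely for some $S$, then $\mathcal J^\star=0$. We exclude this case throughout. Each $p_S$ is then continuous and increases strictly from $0$ to $1$.

**Definition 2 (Critical radius).** The critical radius $r_\star$ is the solution of $\mathcal M(r_\star)=2/3$.

**Definition 3 (Offset estimation policy).** Given vectors $v_S\in\mathbb R^n$, the offset estimator is
$$\mathcal E(S,x_S)=\mathbf E[X\mid X_S=x_S]+v_S.$$

For $\alpha>0$, put
$$\kappa_\alpha=(1+\alpha)^{\frac{1+\alpha}{2\alpha}}.$$
Thus $\kappa_1=2$, $\kappa_2^2=3\sqrt3$, and $\kappa_\alpha\to\sqrt e$ as $\alpha\to0$.

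**Theorem 1.** *Let $r>0$.*

*(a) Every pair of policies satisfies $\mathbf P(\|X-\hat X\|\le r)\le\mathcal M(r)$.*

*(b) For every $\alpha>0$, some offset estimator satisfies*
$$\mathbf P\big(\|X-\hat X\|>\kappa_\alpha r\big)\le\Big(\frac{\alpha}{e\,\mathcal M(r)}\Big)^{\alpha}.$$

*(c) The limiting dilation $\sqrt e$ cannot be reduced. There is a sequence of instances, with $k=1$ and the Euclidean norm, along which $\mathcal M(1)\to\infty$ and $\sup_{\mathcal U,\mathcal E}\mathbf P(|X-\hat X|\le c)\to0$ for every $c<\sqrt e$.*

**Theorem 2.** *For every $\mathbf\Sigma$, $\mathbb S$ and $\|\cdot\|$,*
$$\tfrac13\,r_\star^2\le\mathcal J^\star\le99\,r_\star^2 .$$
*The upper bound holds for the average cost of the offset estimator whose offsets are drawn independently as $v_S\sim\mathcal N(\mathbf 0,3\mathbf C_S)$.*

*Remark 2.* The function $\mathcal M$ uses only the open-loop error covariances, one at a time. The dependence among the residuals $W_S$ therefore affects $\mathcal J^\star$ by at most a constant factor. The offsets are drawn once, at design time, and require no optimization. The scheduler compares $N$ errors, a number that is polynomial in $n$ for fixed $k$.

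## IV. Estimators with random offsets

We use four published facts. Here $W$ is any centered Gaussian vector.

- **F1** (Anderson [15]). $\mathbf P(\|W+v\|\le r)\le\mathbf P(\|W\|\le r)$ for every $v$.
- **F2** (Prékopa [16]). Marginals of log-concave functions are log-concave. In particular, $r\mapsto\mathbf P(\|W\|\le r)$ is log-concave, and so is $x\mapsto\gamma(x+\mathbb B)$ for convex $\mathbb B$.
- **F3** (Lovász–Simonovits [17], Guédon [18]). If $V$ has a log-concave law, not necessarily centered, then $\mathbf P(\|V\|>tr)\le\mathbf P(\|V\|>r)^{(t+1)/2}$ for $t\ge1$.
- **F4** (Cordero-Erausquin–Fradelizi–Maurey [19]). The function $t\mapsto\log\mathbf P(\|W\|\le e^t)$ is concave.

By F1, $\mathcal J^{\rm open}=\min_S\mathbf E\|W_S\|^2$.

The central step is the following lemma. It shows that a random offset covers the residual about as often as the zero offset does on average, even for unfavorable values of the residual.

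**Lemma 1 (Negative moments of randomly centered balls).** *Let $W,W'$ be independent centered Gaussian vectors with the same law. Let $r,\alpha>0$ and $\tau>\sqrt\alpha$, and put $\kappa(\alpha,\tau)=\tau(1-\alpha/\tau^2)^{-1/(2\alpha)}$. Then*
$$\mathbf E\Big[\mathbf P\big(\|W-\tau W'\|\le\kappa(\alpha,\tau)\,r\ \big|\ W\big)^{-\alpha}\Big]\le\mathbf P(\|W\|\le r)^{-\alpha}.$$

*Proof.* See Appendix A. ∎

Note that $\kappa(\alpha,\sqrt{1+\alpha})=\kappa_\alpha$.

**Lemma 2 (Combining the subsets).** *Let $\mathbb S'\subseteq\mathbb S$ be nonempty, and let the random vectors $V_S$, $S\in\mathbb S'$, be conditionally independent given $X$. For $r,R>0$, put*
$$q_S=\mathbf P(\|W_S-V_S\|\le R\mid X),\qquad Q=\sum_{S\in\mathbb S'}q_S,\qquad M'=\sum_{S\in\mathbb S'}p_S(r).$$
*Suppose that $\mathbf E[q_S^{-\alpha}]\le B\,p_S(r)^{-\alpha}$ for all $S\in\mathbb S'$. Then*
$$\mathbf E[Q^{-\alpha}]\le B\,(M')^{-\alpha},\qquad \mathbf P\Big(\min_{S\in\mathbb S'}\|W_S-V_S\|>R\Big)\le B\Big(\frac{\alpha}{eM'}\Big)^\alpha .$$

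*Proof.* The ratio $Q/M'$ is the average of the numbers $q_S/p_S(r)$ with weights $p_S(r)/M'$. By convexity,
$$\Big(\frac Q{M'}\Big)^{-\alpha}\le\sum_{S\in\mathbb S'}\frac{p_S(r)}{M'}\Big(\frac{q_S}{p_S(r)}\Big)^{-\alpha}.$$
Taking expectations gives the first bound. Given $X$, the event in the second bound has probability
$$\prod_{S\in\mathbb S'}(1-q_S)\le e^{-Q}\le(\alpha/e)^\alpha Q^{-\alpha}.$$
Taking expectations again finishes the proof. ∎

*Proof of Theorem 1.* (a) Given $X_S$, the vector $X-\mathcal E(S,X_S)$ is a translate of $W_S$. By F1, its seminorm is at most $r$ with probability at most $p_S(r)$. Apply the union bound over $S$.

(b) Let the vectors $W_S'\sim\mathcal N(\mathbf 0,\mathbf C_S)$ be independent of each other and of $X$. Use the offsets $V_S=\sqrt{1+\alpha}\,W_S'$, so that $Z=\min_S\|W_S-V_S\|$. By Lemma 1, Lemma 2 applies with $B=1$ and $R=\kappa_\alpha r$. The bound thus holds on average over the offsets, and hence for some realization of them.

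(c) Let $F_d(r)=\mathbf P(\chi_d^2\le r^2)$ and $m=\lceil d/F_d(1)\rceil$. Take $n=d+m$ and
$$X=\big(G_1,\dots,G_d,\ G_0/\sqrt m,\dots,G_0/\sqrt m\big).\tag{1}$$
For every singleton $S$, $|W_S|^2$ has the $\chi^2_d$ law. Hence $\mathcal M(1)\ge d$.

Fix $c<\sqrt e$, and choose $\epsilon>0$ with $c<e^{(1-\epsilon)/2}$. As in (a), the first $d$ sensors contribute at most $dF_d(c)$ to the probability of an error at most $c$. This tends to $0$ as $d\to\infty$.

Given $G_0$, the other sensors produce at most $m$ estimates of $(G_1,\dots,G_d)$, which is independent of $G_0$. Let $\omega_d$ be the volume of the unit ball. Any union of $m$ balls of radius $c$ has Gaussian measure at most
$$\mathbf P\big(\chi_d^2<(1-\epsilon)d\big)+m\,c^d\omega_d(2\pi)^{-d/2}e^{-(1-\epsilon)d/2}.$$
The first term tends to $0$. Since $m\le 2d/F_d(1)$ and $F_d(1)\ge\omega_d(2\pi)^{-d/2}e^{-1/2}$, the second term is at most $2\sqrt e\,d\,(ce^{-(1-\epsilon)/2})^d$, which also tends to $0$. ∎

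*Proof of Theorem 2.* Theorem 1(a) gives
$$\mathcal J^\star\ge r^2\big(1-\mathcal M(r)\big),\qquad r>0.\tag{2}$$
Taking $r=r_\star$ proves the lower bound.

For the upper bound, use $V_S=\sqrt3\,W'_S$, $\alpha=2$ and $R=\kappa_2r$. Given $X$, the vectors $W_S-V_S$ are independent and Gaussian. By F3, for $t\ge1$,
$$\mathbf P(Z>tR\mid X)\le\prod_S(1-q_S)^{(t+1)/2}\le e^{-tQ/2}.$$
Therefore
$$\mathbf E[Z^2\mid X]\le R^2\Big(1+\int_0^\infty2te^{-tQ/2}\,dt\Big)=R^2\Big(1+\frac8{Q^2}\Big).$$
Lemmas 1 and 2 give $\mathbf E[Q^{-2}]\le\mathcal M(r)^{-2}$. Hence
$$\mathcal J^\star\le\mathbf E[Z^2]\le3\sqrt3\,r^2\Big(1+\frac8{\mathcal M(r)^2}\Big),\qquad r>0.\tag{3}$$
At $r=r_\star$, the right-hand side equals $57\sqrt3\,r_\star^2<99r_\star^2$. ∎

### A. An illustrative example

Let $\mathbf\Sigma$ be invertible, let $\mathbf K=\mathbf\Sigma^{-1}$, and take $k=n-1$ with the Euclidean norm. Discarding sensor $i$ leaves a scalar residual of variance $1/K_{ii}$. With $\Psi(y)=\mathbf P(|G|\le y)$, we have $\mathcal M(r)=\sum_i\Psi(r\sqrt{K_{ii}})$.

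At $r_\star$ every term is at most $2/3<\Psi(1)$, so every argument is below $1$. In that range, $\Psi(1)\,y\le\Psi(y)\le\sqrt{2/\pi}\,y$. Theorem 2 gives
$$\frac1{5\big(\sum_i\sqrt{K_{ii}}\big)^2}\le\mathcal J^\star\le\frac{95}{\big(\sum_i\sqrt{K_{ii}}\big)^2},\qquad\text{whereas}\qquad\mathcal J^{\rm open}=\frac1{\max_iK_{ii}}.$$
Observing the data thus replaces the largest of the numbers $\sqrt{K_{ii}}$ by their sum.

## V. Piecewise linear estimators

Offset estimators are affine, so they lie outside the piecewise linear class studied in [1, Sec. VII]. The offset can, however, be generated from the received measurement.

**Theorem 3.** *There is a universal constant $C$ with the following property. If no $X_S$, $S\in\mathbb S$, is almost surely zero, then*
$$\mathcal J^\star\le\mathcal J^{\rm lin}\le C\,\mathcal J^\star .$$

The theorem follows from a bound that is also used in Section VI.

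**Proposition 1.** *Assume that no $X_S$ is almost surely zero. Let $0<\alpha\le4$, $\kappa>\kappa_\alpha$ and $r>0$, and suppose that $M_0=\mathcal M(r)-\max_Sp_S(r)$ is positive. Then*
$$\mathcal J^{\rm lin}\le r^2\big(\kappa^2+9B_{\alpha,\kappa}M_0^{-\alpha}+C_1M_0^{-3}\big),$$
*where $B_{\alpha,\kappa}$ depends only on $\alpha$ and $\kappa$, and $C_1$ is universal.*

*Proof.* Let $S_0$ maximize $p_S(r)$. Put $\delta=p_{S_0}(r)$ and $\mathcal M_0=\mathcal M-p_{S_0}$, so that $\mathcal M_0(r)=M_0$.

For $S\ne S_0$, choose a linear function $g_S$ of $X_S$ with law $\mathcal N(0,1)$. Draw $W'_S\sim\mathcal N(\mathbf 0,\mathbf C_S)$ and $T_S>0$, all independent of each other and of $X$, where $\log T_S$ has density $\frac1{10}e^{-|y|/5}$. Define
$$\mathcal E(S,X_S)=\mathbf E[X\mid X_S]+V_S,\qquad V_S=g_ST_SW'_S,\qquad V_{S_0}=0 .$$
Every realization of the $T_S$ and $W'_S$ gives a piecewise linear estimator. Hence $\mathcal J^{\rm lin}\le\mathbf E[Z^2]$.

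*Step 1: a bound at every radius.* Choose a compact interval $I\subset(\sqrt\alpha,\infty)$ of positive length on which $\kappa(\alpha,\tau)\le\kappa$. Let $h(g)=\mathbf P(T_S|g|\in I)$. The form of the density gives $h(g)\ge h(1)e^{-|\log|g||/5}$. Since $\alpha\le4$,
$$\mathbf E[h(G)^{-\alpha}]\le h(1)^{-\alpha}\,\mathbf E\big[\max(|G|,1/|G|)^{4/5}\big]<\infty .$$

Fix $\rho>0$. Put $q^{\tau}_S(w)=\mathbf P(\|w-\tau W_S'\|\le\kappa\rho)$, and let $\nu_g$ be the law of $T_S|g|$ conditioned to lie in $I$. Since $W_S'$ is symmetric,
$$q_S:=\mathbf P(\|W_S-V_S\|\le\kappa\rho\mid X)\ge h(g_S)\int q_S^\tau(W_S)\,\nu_{g_S}(d\tau).$$
Apply Jensen's inequality to the integral, and then use Lemma 1 and the independence of $g_S$ and $W_S$. This gives
$$\mathbf E[q_S^{-\alpha}]\le\mathbf E[h(G)^{-\alpha}]\,p_S(\rho)^{-\alpha}.$$
Lemma 2, with $\mathbb S'=\mathbb S\setminus\{S_0\}$, yields
$$\mathbf P(Z>\kappa\rho)\le B_{\alpha,\kappa}\,\mathcal M_0(\rho)^{-\alpha}.\tag{4}$$
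The estimator does not depend on $\alpha$, $\kappa$ or $\rho$. In particular, (4) also holds with $\alpha=4$ and $\kappa=3$, because $\kappa_4=5^{5/8}<3$.

*Step 2: the tail.* Let $t\ge1$, $\theta=(t+1)/2$ and $y=\delta\theta$. By F3,
$$1-p_S(tr)\le e^{-\theta p_S(r)}.\tag{5}$$
Since $Z\le\|W_{S_0}\|$, it follows that $\mathbf P(Z>3tr)\le e^{-y}$.

Next, (5), the inequality $1-e^{-x}\ge x/(1+x)$ and the bound $p_S(r)\le\delta$ give $\mathcal M_0(tr)\ge\theta M_0/(1+y)$. By (4),
$$\mathbf P(Z>3tr)\le B_{4,3}\,(1+y)^4(\theta M_0)^{-4}.$$
Take the geometric mean of the two bounds, with weights $1/4$ and $3/4$:
$$\mathbf P(Z>3tr)\le B_{4,3}^{3/4}\,e^{-y/4}(1+y)^3\,(\theta M_0)^{-3}.$$
The function $e^{-y/4}(1+y)^3$ is bounded on $y\ge0$, and $\int_1^\infty t\theta^{-3}dt$ is finite. Hence
$$\mathbf E\big[(Z^2-9r^2)_+\big]=9r^2\int_1^\infty2t\,\mathbf P(Z>3tr)\,dt\le C_1r^2M_0^{-3}.$$

Finally,
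$$Z^2\le\kappa^2r^2+9r^2\mathbf 1(Z>\kappa r)+(Z^2-9r^2)_+ .$$
Take expectations and apply (4) with $\rho=r$. ∎

*Proof of Theorem 3.* Take $r=r_\star$ and $\delta=\max_Sp_S(r_\star)$. If $\delta\le1/3$, then $M_0\ge1/3$. Proposition 1, with $\alpha=4$ and $\kappa=3$, bounds $\mathcal J^{\rm lin}$ by a universal multiple of $r_\star^2$.

If $\delta>1/3$, always transmit the maximizing subset and use the conditional mean, which is linear. By (5), the cost is at most $r_\star^2(1+8/\delta^2)\le73r_\star^2$.

In both cases, the bound $r_\star^2\le3\mathcal J^\star$ completes the proof. ∎

## VI. The high-dimensional case

**Definition 4 (Effective dimension).** Let $m_S^2=\mathbf E\|W_S\|^2$ and $\sigma_S=\max_{|z|\le1}\|\mathbf C_S^{1/2}z\|$. The effective dimension of $W_S$ is $d_S=m_S^2/\sigma_S^2$.

For the Euclidean norm, $d_S=\operatorname{tr}\mathbf C_S/\lambda_{\max}(\mathbf C_S)$.

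**Theorem 4.** *For every $\varepsilon>0$ there is a number $d_\varepsilon$, depending only on $\varepsilon$, with the following property. If no $X_S$ is almost surely zero and $d_S\ge d_\varepsilon$ for all $S\in\mathbb S$, then*
$$(1-\varepsilon)\,r_\star^2\le\mathcal J^\star\le\mathcal J^{\rm lin}\le(e+\varepsilon)\,r_\star^2 .$$
*The constants $1$ and $e$ are best possible for $\mathcal J^\star/r_\star^2$, even for $k=1$ and the Euclidean norm.*

*Proof.* Let $d=\min_Sd_S$ and $m=\min_Sm_S$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|W_S\|\le\sigma_S^2$. Therefore
$$\mathbf E(\|W_S\|-m_S)^2=2m_S\big(m_S-\mathbf E\|W_S\|\big)\le2\sigma_S^2 .$$
Fix $\epsilon\in(0,1)$, and put $\zeta=2/(\epsilon^2d)$ and $\beta=(1+\epsilon)/(1-\epsilon)$. Take $d$ large enough that $\zeta<1/3$. By Markov's inequality,
$$p_S((1-\epsilon)m_S)\le\zeta,\qquad p_S((1+\epsilon)m_S)\ge1-\zeta .$$
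By F4, the ratio $p_S(\beta r)/p_S(r)$ is nonincreasing in $r$. With $L=(1-\zeta)/\zeta$, it follows that
$$\mathcal M(\beta r)\ge L\,\mathcal M(r),\qquad 0<r\le(1-\epsilon)m .\tag{6}$$

Since $\mathcal M((1+\epsilon)m)>2/3$, we have $r_\star/\beta\le(1-\epsilon)m$. Then (6) gives $\mathcal M(r_\star/\beta)\le1/L$, and (2) gives
$$\mathcal J^\star\ge(1-1/L)\,r_\star^2/\beta^2 .$$

For the upper bound, suppose first that $r_\star>(1-\epsilon)m$. Then $\mathcal J^{\rm lin}\le\mathcal J^{\rm open}=m^2\le r_\star^2/(1-\epsilon)^2$. Otherwise, (6) gives $\mathcal M(\beta r_\star)\ge2L/3$. Given $\kappa>\sqrt e$, choose $\alpha\le 4$ with $\kappa_\alpha<\kappa$. Apply Proposition 1 at $r=\beta r_\star$, where $M_0\ge2L/3-1$. The result is
$$\mathcal J^{\rm lin}\le\beta^2r_\star^2\big(\kappa^2+o(1)\big),$$
uniformly over instances as $d\to\infty$. The stated bounds follow by taking $\epsilon$ small and $\kappa$ close to $\sqrt e$.

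It remains to prove sharpness. In the instances (1), $d_S=d$ for all $S$ and $r_\star<1$, while Theorem 1(c) gives $\liminf\mathcal J^\star\ge e$. For $\mathbf\Sigma=\mathbf I_n$ and $k=1$, we have $d_S=n-1$ and $\mathcal J^\star\le n-1$. In that case $\mathcal M(\sqrt{(1-\epsilon)n})\to0$ by the Chernoff bound, so $\limsup\mathcal J^\star/r_\star^2\le1$. ∎

## VII. The decorrelating transformation

In this section the norm is Euclidean, $\mathbb S$ consists of all $N=\binom nk$ subsets of size $k\ge1$, and $\operatorname{rank}\mathbf\Sigma>k$. Let $\mathbf\Lambda$ be the diagonal matrix of the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\mathbf\Sigma$.

Applying an orthogonal matrix $\mathbf O$ before scheduling, and inverting it after estimation, replaces $\mathbf\Sigma$ by $\mathbf O\mathbf\Sigma\mathbf O^{\mathsf T}$. The best cost available after decorrelation is therefore $\mathcal J^\star(\mathbf\Lambda)$. The *separated design* decorrelates, transmits the $k$ coordinates of largest magnitude, and estimates the others by zero. For $k=1$, this is the design of [1, Secs. VI and VIII]. Denote its cost by $\mathcal J^{\rm dec}$.

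**Theorem 5.** *Under the assumptions of this section:*

*(a) Every orthogonal $\mathbf O$ satisfies $\mathcal J^\star(\mathbf O\mathbf\Sigma\mathbf O^{\mathsf T})\le4200\,\mathcal J^\star(\mathbf\Lambda)$.*

*(b) $\mathcal J^\star(\mathbf\Lambda)\le\mathcal J^{\rm dec}\le\mathcal J^{\rm open}(\mathbf\Sigma)\le19N^2\,\mathcal J^\star(\mathbf\Sigma)$.*

*(c) There is a universal $c>0$ such that, whenever $k\le n/2$, some $\mathbf\Sigma$ satisfies $\mathcal J^\star(\mathbf\Lambda)\ge cN^2\mathcal J^\star(\mathbf\Sigma)$.*

*Remark 3.* For $k=1$, the separated design loses a factor of order $n^2$ in the worst case. This answers the question in [1] about its performance guarantee. By (c), the loss remains even if the policies used after decorrelation are globally optimal.

When the estimator is fixed to output zeros for the discarded coordinates, Mallat and Zeitouni [13] conjectured that the decorrelating basis is the best orthonormal basis. See [14] for an approximate version. Part (a) shows that, once the estimator is optimized, this basis is the worst one up to a constant.

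**Lemma 3 (Decorrelation reduces coverage).** *For all $r>0$,*
$$\mathcal M_{\mathbf\Sigma}(\sqrt2\,r)\ge e^{-1}\mathcal M_{\mathbf\Lambda}(r).$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 5.* (a) It suffices to take $\mathbf O=\mathbf I$, since $\mathbf\Lambda$ is unchanged by conjugation. If $\mathcal M_{\mathbf\Lambda}(r)\ge2/3$, then Lemma 3 and (3) give
$$\mathcal J^\star(\mathbf\Sigma)\le6\sqrt3\,(1+18e^2)\,r^2\le1400\,r^2 .\tag{7}$$
Take $r=r_\star(\mathbf\Lambda)$ and use $r^2\le3\mathcal J^\star(\mathbf\Lambda)$.

(b) The first inequality holds by definition. The matrix $\mathbf\Sigma-\mathbf C_S$ has rank at most $k$, so Weyl's inequality gives
$$\lambda_j(\mathbf C_S)\ge\lambda_{j+k},\qquad 1\le j\le n-k.\tag{8}$$
Hence
$$\mathcal J^{\rm dec}\le\sum_{j>k}\lambda_j\le\min_S\operatorname{tr}\mathbf C_S=\mathcal J^{\rm open}.$$
By the Chernoff bound,
$$p_S(r)\le\sqrt e\,\mathbf E\big[e^{-|W_S|^2/(2r^2)}\big]=\sqrt e\,\det(\mathbf I+\mathbf C_S/r^2)^{-1/2}\le\frac{\sqrt e\,r}{\sqrt{\operatorname{tr}\mathbf C_S}} .$$
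Summing over $S$ at $r=r_\star$ gives $\mathcal J^{\rm open}\le\frac94eN^2r_\star^2\le19N^2\mathcal J^\star$.

(c) Let $\mathbf A$ be an $(n-1)\times k$ matrix in which any $k$ rows are linearly independent. Let $X=(L\mathbf AG,\,G_0)$, where $G\in\mathbb R^k$ is independent of $G_0$ and $L$ is large.

There are $N'=\binom{n-1}k\ge N/2$ subsets that avoid the last sensor, and each has $|W_S|=|G_0|$. By concavity of $\Psi$,
$$\mathcal M_{\mathbf\Sigma}(2/N')\ge N'\,\Psi(2/N')\ge\Psi(2)>2/3 .$$
Thus $r_\star\le4/N$, and $\mathcal J^\star(\mathbf\Sigma)\le1584/N^2$.

On the other hand, $\mathbf\Lambda$ has $k$ entries that diverge with $L$ and one entry equal to $1$. Its other entries are zero. Hence $\mathcal M_{\mathbf\Lambda}(0.9)\to\Psi(0.9)<2/3$ as $L\to\infty$. For large $L$, (2) gives $\mathcal J^\star(\mathbf\Lambda)\ge0.27$. ∎

The same argument gives bounds that depend only on the spectrum. Write $\mathcal J_k^\star$ for the optimal cost with $k$ transmitted sensors. For $M\ge1$, define $\varrho_k(M)>0$ by
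$$\mathbf P\Big(\sum_{j>k}\lambda_jG_j^2\le\varrho_k(M)^2\Big)=\frac2{3M}.$$

**Corollary 1.** *If $\ell\ge0$ and $k+\ell<\operatorname{rank}\mathbf\Sigma$, then*
$$\mathcal J_k^\star\ge\tfrac13\,\varrho_k\big(\tbinom nk\big)^2,\qquad\mathcal J^\star_{k+\ell}\le1400\,\varrho_k\big(\tbinom{n-k}\ell\big)^2 .$$

*Proof.* By (8), $p_S(r)\le\mathbf P(\sum_{j>k}\lambda_jG_j^2\le r^2)$ whenever $|S|=k$. The first bound follows from (2). For the second, keep in $\mathcal M_{\mathbf\Lambda}$ only the $\binom{n-k}\ell$ subsets of size $k+\ell$ that contain $\{1,\dots,k\}$. Each contributes at least this same probability. Now apply (7). ∎

## VIII. Conclusions

Up to a universal constant, the optimal cost of one-shot observation-driven scheduling for a Gaussian source is determined by the scalar equation $\mathcal M(r_\star)=2/3$. Conditional mean estimators with random offsets attain this order. So do piecewise linear estimators when the variances are positive. Decorrelation can never improve the optimal Euclidean cost by more than a constant factor, and it can increase that cost by a factor of order $\binom nk^2$.

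*Opportunities for future work.* Our results do not give the exact optimum for two sensors, and they do not decide the global optimality conjectures of [1]. The constants in Theorems 2, 3 and 5 have not been optimized. We also leave open an efficient implementation of the scheduler when $k$ grows with $n$, and the extension to causal scheduling of dynamic sources.

## Appendix A: Proof of Lemma 1

Write $W=\mathbf AG$ with $G\in\mathbb R^n$, and let $\mathbb B=\{z:\|\mathbf Az\|\le r\}$. This set is closed, convex and symmetric, and has nonempty interior. For any $\kappa>0$,
$$\mathbf P(\|W-\tau W'\|\le\kappa r\mid G)=\gamma\big(G/\tau+(\kappa/\tau)\mathbb B\big).$$
Taking $s=\tau^{-2}$, we see that it suffices to prove
$$\mathbf E\Big[\gamma\big(\sqrt s\,G+(1-\alpha s)^{-1/(2\alpha)}\,\mathbb B\big)^{-\alpha}\Big]\le\gamma(\mathbb B)^{-\alpha},\qquad0\le s<1/\alpha .\tag{9}$$
Define the smooth functions $F(x,t)=\gamma(x+e^t\mathbb B)$ and $u=-\log F$. Gradients and Laplacians below act on $x$.

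*Step 1: bounds on $u$.* By F2, $u$ is convex in $x$. Moreover,
$$u(x,t)=\tfrac12|x|^2-\log\int_{e^t\mathbb B}e^{-x\cdot z}\phi(z)\,dz ,$$
and the logarithm of a Laplace transform is convex. Thus $\mathbf 0\preceq\nabla^2u\preceq\mathbf I$.

Since $u$ is even in $x$, we have $\nabla u(0,t)=0$. Hence $\nabla u(x,t)=\mathbf Dx$, where $\mathbf D=\int_0^1\nabla^2u(vx,t)\,dv$ is symmetric and satisfies $\mathbf 0\preceq\mathbf D\preceq\mathbf I$. Because $\mathbf D^2\preceq\mathbf D$,
$$|\nabla u|^2\le x\cdot\nabla u\le|x|^2 .\tag{10}$$
Also, $0\le\Delta u\le n$ and $u(x,t)\le u(0,t)+|x|^2/2$.

*Step 2: a differential inequality.* Differentiate $F=\int_{\mathbb B}e^{nt}\phi(x+e^tz)\,dz$ in $t$, and substitute $y=x+e^tz$:
$$\partial_tF=\int_{x+e^t\mathbb B}\big(n-|y|^2+x\cdot y\big)\phi(y)\,dy=-\Delta F-x\cdot\nabla F .$$
In terms of $u$, and using (10),
$$-\partial_tu=\Delta u+x\cdot\nabla u-|\nabla u|^2\ge\Delta u .\tag{11}$$
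The identity in (11) also shows that $|\partial_tu|\le n+|x|^2$.

*Step 3: monotonicity.* Let $w=e^{\alpha u}$, and let $\mathbf E_s$ denote expectation over $x\sim\mathcal N(\mathbf 0,s\mathbf I)$. Put
$$H(s,t)=\mathbf E_s[w],\qquad A(s,t)=\mathbf E_s\big[w(\Delta u+\alpha|\nabla u|^2)\big]=\alpha^{-1}\mathbf E_s[\Delta w].$$
Locally uniformly in $t$, the function $w$ and the derivatives of $w$ used here are $O\big((1+|x|^2)e^{\alpha|x|^2/2}\big)$. For $0<s<1/\alpha$, this justifies differentiation under the expectation and Gaussian integration by parts.

The heat equation gives $\partial_sH=\alpha A/2$. By (10) and integration by parts,
$$\mathbf E_s[w|\nabla u|^2]\le\mathbf E_s[w\,x\cdot\nabla u]=\alpha^{-1}\mathbf E_s[x\cdot\nabla w]=sA .$$
Consequently $\mathbf E_s[w\Delta u]\ge(1-\alpha s)A$. By (11),
$$\partial_tH=\alpha\,\mathbf E_s[w\,\partial_tu]\le-\alpha(1-\alpha s)A .$$
Let $t(s)=-\frac1{2\alpha}\log(1-\alpha s)$, so that $t'(s)=\frac1{2(1-\alpha s)}$. Then
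$$\frac d{ds}H(s,t(s))\le\frac{\alpha A}2-\frac{\alpha A}2=0 .$$
As $s\to0$, $H(s,t(s))$ tends to $\gamma(\mathbb B)^{-\alpha}$. This proves (9). ∎

## Appendix B: Proof of Lemma 3

Assume first that $\mathbf\Sigma=\mathbf O\mathbf\Lambda\mathbf O^{\mathsf T}$ is invertible, with $\mathbf O$ orthogonal, and put $\mathbf K=\mathbf\Sigma^{-1}$. Fix $S$, let $T$ be its complement, and define $\mathcal L(s)=\mathbf E[e^{-s|W_S|^2}]$ for $s>0$.

*Step 1: a lower bound on $\mathcal L$.* The nonzero block of $\mathbf C_S$ is $(\mathbf K_{TT})^{-1}$. Hence
$$\mathcal L(s)^2=\det\big(\mathbf I-2s(\mathbf K_{TT}+2s\mathbf I)^{-1}\big).$$
Let $\mathbf H=(\mathbf I+2s\mathbf\Sigma)^{-1/2}$, so that $\mathbf H^2=\mathbf I-2s(\mathbf K+2s\mathbf I)^{-1}$. The Schur complement formula gives
$$(\mathbf K_{TT}+2s\mathbf I)^{-1}\preceq[(\mathbf K+2s\mathbf I)^{-1}]_{TT}.$$
Therefore
$$\mathbf I-2s(\mathbf K_{TT}+2s\mathbf I)^{-1}\succeq(\mathbf H^2)_{TT}\succeq(\mathbf H_{TT})^2 ,$$
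and so $\mathcal L(s)\ge\det\mathbf H_{TT}$.

Expand this determinant by the Cauchy–Binet formula, as in volume sampling [20]:
$$\mathcal L(s)\ge\sum_{|J|=n-k}(\det\mathbf O_{TJ})^2\prod_{j\in J}(1+2s\lambda_j)^{-1/2}.$$
The product equals $\mathbf E\exp(-s\sum_{j\in J}\lambda_jG_j^2)$. It is therefore at least $e^{-sr^2}\pi_J$, where $\pi_J=\mathbf P(\sum_{j\in J}\lambda_jG_j^2\le r^2)$. Thus, for every $s>0$,
$$e^{sr^2}\mathcal L(s)\ge\sum_J(\det\mathbf O_{TJ})^2\,\pi_J .\tag{12}$$

*Step 2: an upper bound at one value of $s$.* Let $R=\sqrt2\,r$. The function $\log p_S$ is nondecreasing and, by F2, concave. It has a supporting line at $R$ with some slope $a\ge0$. Put $b=a/(2R)$. Since $t-R\le(t^2-R^2)/(2R)$,
$$p_S(t)\le p_S(R)\,e^{b(t^2-2r^2)},\qquad t>0 .$$
For $s>b$, it follows that
$$\mathcal L(s)=\int_0^\infty se^{-sy}p_S(\sqrt y)\,dy\le p_S(R)\,e^{-2br^2}\frac s{s-b}.$$
Choose $s=b+r^{-2}$. Then
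$$e^{sr^2}\mathcal L(s)\le e\,(1+br^2)\,e^{-br^2}p_S(R)\le e\,p_S(R).\tag{13}$$

*Step 3: summation.* By (12) and (13),
$$e\,p_S(\sqrt2\,r)\ge\sum_J(\det\mathbf O_{TJ})^2\pi_J .$$
Sum over $S$. The Cauchy–Binet formula gives $\sum_T(\det\mathbf O_{TJ})^2=1$ for each $J$, and $\sum_J\pi_J=\mathcal M_{\mathbf\Lambda}(r)$. This proves the lemma for invertible $\mathbf\Sigma$.

For singular $\mathbf\Sigma$, apply the result to $\mathbf\Sigma+\epsilon\mathbf I$. As $\epsilon\to0$, the matrix $\mathbf\Sigma_{TS}(\mathbf\Sigma_{SS}+\epsilon\mathbf I)^{-1}\mathbf\Sigma_{ST}$ converges to $\mathbf\Sigma_{TS}\mathbf\Sigma_{SS}^{+}\mathbf\Sigma_{ST}$, where $+$ denotes the pseudoinverse. Thus every $\mathbf C_S$ converges, and the same holds for $\mathbf\Lambda$. The limiting functions $p_S$ are continuous, so both sides of the inequality converge. ∎
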